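# Generalized Complementarity Problems with the Uniform P-Property as Least-Norm Problems on Open Lower Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima analysed a merit function for the generalized complementarity problem (GCP) under a uniform P-condition combined with Lipschitz or invertibility assumptions. We ask which merit functions occur under the uniform P-condition alone. For continuous data, the merit function is $\frac12\|s\|^2$ on an open lower set, up to a homeomorphic change of variables, and every nonempty open lower set occurs. For locally Lipschitz data we obtain an exact description below any prescribed level: the functions that occur are $\frac12\|\Phi\|^2$, where $\Phi$ is an arbitrary locally bi-Lipschitz homeomorphism of $\Re^n$ onto an open lower set. The same holds for the squared natural residual and the implicit Lagrangian, suitably normalized. As an application, we obtain a smooth GCP satisfying the condition whose solution is the only stationary point of the merit function, but on which the gradient method fails from a whole quadrant for all step sizes. Finally, for continuous data satisfying the condition, a positive nondecreasing bound $\omega(\|x\|)$ on both mappings guarantees solvability and bounded level sets if and only if $\int_1^\infty t\,dt/\omega(t)=\infty$.

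**Key words.** Generalized complementarity problem, merit function, uniform P-function, lower set, bounded level set, gradient method.

**AMS subject classifications.** 90C33, 90C30.

## 1 Introduction

Given $F,G:\Re^n\to\Re^n$, the *generalized complementarity problem* GCP$(F,G)$ asks for a point $x$ with

$$F(x)\ge0,\quad G(x)\ge0,\quad F(x)^TG(x)=0.$$

A standard approach is to choose a function $\theta(a,b)$ that vanishes exactly when $a\ge0$, $b\ge0$, $ab=0$, and to minimize the *merit function*

$$\Psi(x):=\tfrac12\|\Theta(x)\|^2,\qquad\text{where}\quad\Theta_i(x):=\theta(F_i(x),G_i(x)).\tag{1}$$

In this paper, $\theta$ is any one of the functions

$$\theta_F(a,b):=a+b-\sqrt{a^2+b^2},\qquad\theta_N(a,b):=\min\{a,b\},$$

$$\theta_M(a,b):=\operatorname{sign}(\min\{a,b\})\sqrt{\tfrac{2\alpha}{\alpha^2-1}\,\varphi_{MS}(a,b)},$$

where $\alpha>1$ is fixed and

$$\varphi_{MS}(a,b):=ab+\tfrac1{2\alpha}\left((a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\right).$$

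Up to sign, $\theta_F$ is the function of Fischer [2], and it gives the merit function of Kanzow and Fukushima [4]. The choice $\theta_N$ gives the natural residual, and $\theta_M$ gives a multiple of the implicit Lagrangian of Mangasarian and Solodov [7].

The analysis in [4] centres on the *uniform P-condition*: for some $\rho>0$,

$$\max_{i\in I}\,[F_i(x)-F_i(y)]\,[G_i(x)-G_i(y)]\ge\rho\|x-y\|^2\quad\text{for all }x,y\in\Re^n.\tag{2}$$

From (2) alone, only uniqueness is derived there. For existence, $G$ is also assumed to be a Lipschitz homeomorphism. For bounded level sets, this assumption or the Lipschitz continuity of both mappings is added to (2). Other existence results for such problems use strong monotonicity with a Lipschitz-type bound (Pang and Yao [9]), the absence of exceptional families (Zhao and Sun [14]), or boundedness and degree conditions for polynomial data (Pham and Nguyen [10]).

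If $G(x)\equiv x$ and $F$ is continuous, then (2) already implies solvability and bounded level sets [1]. For general $G$ it does not: the scalar functions $F(x)=e^x$ and $G(x)=-e^{-x}$ satisfy (2) with $\rho=1$, and the problem is infeasible. This suggests a question that does not seem to have been considered: *which functions are merit functions of pairs satisfying (2)?*

The answer involves the set

$$\Omega(F,G):=\{s\in\Re^n\mid F(x)\ge s\text{ and }G(x)\ge s\text{ for some }x\in\Re^n\}.\tag{3}$$

It is a *lower set*, that is, it contains every vector lying below one of its elements. We show that, for continuous data satisfying (2), $\Theta$ is a homeomorphism onto $\Omega(F,G)$. Our main result is a converse. Every locally bi-Lipschitz homeomorphism of $\Re^n$ onto an open lower set coincides, on any prescribed level set, with the mapping $\Theta$ of a pair satisfying (2). Thus, although (2) is a global quantitative inequality, it imposes no further restriction on the merit function of locally Lipschitz data below a given level.

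Section 2 collects preliminary facts. Section 3 identifies the range of $\Theta$, and Section 4 shows that every nonempty open lower set is such a range. The main result and its consequence for the gradient method are in Section 5. Section 6 determines the growth condition that can replace Lipschitz continuity in the existence and level set theorems of [4]. Section 7 states what remains open.

*Notation:* We write $I=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)^T$ and $t_+=\max\{t,0\}$. The Euclidean, maximum and sum norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Inequalities, maxima and minima of vectors are taken componentwise.

## 2 Mathematical Background

**2.1 DEFINITION.** A set $\Omega\subseteq\Re^n$ is a *lower set* if $s\in\Omega$ and $s'\le s$ imply $s'\in\Omega$. A real function $f$ on $\Omega$ is *nondecreasing* if $s'\le s$ implies $f(s')\le f(s)$. A homeomorphism is *locally bi-Lipschitz* if it and its inverse are locally Lipschitz. □

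We use Brouwer's theorem on invariance of domain in the following form.

**2.2 LEMMA.** *A continuous injective mapping $\Re^n\to\Re^n$ is a homeomorphism onto an open set.* □

The next representation of lower sets is well known; see Rubinov and Singer [12].

**2.3 LEMMA.** *Let $\Omega\ne\Re^n$ be a nonempty open lower set, and put $g(u):=\inf\{t\mid u-t\mathbf 1\in\Omega\}$. Then $g$ is finite, nondecreasing and Lipschitz, $\Omega=\{u\mid g(u)<0\}$, and*

$$g(u+t\mathbf 1)=g(u)+t,\qquad g(u)-g(u')\le\max_{i\in I}\,(u_i-u_i').\tag{4}$$

PROOF. The set $\{t\mid u-t\mathbf 1\in\Omega\}$ is open, contains all large $t$, and omits all sufficiently negative $t$. Since $\Omega$ is a lower set, it equals $(g(u),\infty)$ and can only shrink when $u$ increases. This gives finiteness, monotonicity and the description of $\Omega$. The identity in (4) is immediate. The inequality, and hence the Lipschitz property, follows from $u\le u'+\max_i(u_i-u_i')\mathbf 1$. □

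All we need to know about $\theta$ is contained in the following lemma.

**2.4 LEMMA.** *Each $\theta\in\{\theta_F,\theta_N,\theta_M\}$ has the following properties:*

*(a) $\theta$ is symmetric, Lipschitz and nondecreasing.*

*(b) There is $\gamma>0$ with $\theta(a+t,b+t)\ge\theta(a,b)+\gamma t$ for all $a,b$ and all $t\ge0$.*

*(c) $\theta(a,b)\to a$ as $b\to\infty$, and $\theta(a,b)\le\min\{a,b\}$.*

*(d) If $v>0$ and $v\ge(\alpha+1)|t|$, then $\theta(t+\kappa t^2/v,\ t+v)=t$. Here $\kappa=\frac12$ for $\theta_F$, and $\kappa=0$ otherwise.*

PROOF. The inequality in (c) follows from the limit and (a). For $\theta_N$ all assertions are clear.

Away from the origin, the partial derivatives of $\theta_F$ lie in $[0,2]$ and have sum at least $2-\sqrt2$. This gives (a) and (b), and the limit in (c) is elementary. For the arguments $a,b$ in (d), we have $(a-t)(b-t)=t^2/2$, which is equivalent to $(a+b-t)^2=a^2+b^2$. Moreover, $a+b-t\ge t+\sqrt2|t|\ge0$. Hence $\theta_F(a,b)=t$.

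The function $\varphi_{MS}$ is nonnegative and vanishes exactly where $\min\{a,b\}=0$ [7], so $\theta_M$ is continuous. The lines $a=\alpha b$ and $b=\alpha a$ divide the plane into four cones. On $\{b\ge\alpha a,\ a\le\alpha b\}$ we have $\theta_M=a$, and on its mirror image $\theta_M=b$. The first cone contains $\{b\ge\alpha|a|\}$, which gives the limit in (c) and also (d). On the other two cones,

$$(\alpha^2-1)\,\theta_M\nabla\theta_M=\begin{cases}(\alpha b-a,\ \alpha a-b)&\text{if }a\le\alpha b,\ b\le\alpha a,\\ \alpha\,(\alpha a-b,\ \alpha b-a)&\text{if }a\ge\alpha b,\ b\ge\alpha a.\end{cases}$$

Apart from the origin, $\theta_M$ is positive in the first case and negative in the second. So on each of the four closed cones, with the origin removed, the gradient is continuous, nonnegative, nonzero and homogeneous of degree zero. This proves (a) and (b). □

## 3 The Range of the Residual Mapping

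For $J\subseteq I$, let $C^J:\Re^n\to\Re^n$ have the components $F_i$ for $i\in J$ and $G_i$ for $i\notin J$. Put

$$\Omega_J:=\{s\in\Re^n\mid C^J(x)\ge s\text{ for some }x\}.$$

**3.1 THEOREM.** *Let $F$ and $G$ be continuous and satisfy (2). Then $\Omega(F,G)$ is a nonempty open lower set,*

$$\Omega(F,G)=\bigcap_{J\subseteq I}\Omega_J,\tag{5}$$

*and $\Theta$ is a homeomorphism of $\Re^n$ onto $\Omega(F,G)$. If $F$ and $G$ are locally Lipschitz, then $\Theta$ is locally bi-Lipschitz.*

PROOF. Let $x\ne y$, and let $i$ attain the maximum in (2). The increments of $F_i$ and $G_i$ have the same sign. By Lemma 2.4 (a) and (b), $|\Theta_i(x)-\Theta_i(y)|$ is at least $\gamma$ times the smaller of their absolute values. Therefore

$$\gamma\rho\|x-y\|^2\le\|\Theta(x)-\Theta(y)\|_\infty\max\{\|F(x)-F(y)\|_\infty,\|G(x)-G(y)\|_\infty\}.\tag{6}$$

Thus $\Theta$ is injective, and by Lemma 2.2 it is a homeomorphism onto an open set. The last assertion of the theorem follows from (6) and Lemma 2.4 (a).

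Denote the right-hand side of (5) by $\Omega'$. Each $C^J$ is injective by (2), so its range is open and $\Omega_J$ is an open lower set. Hence $\Omega'$ is an open lower set. It is connected, since any $s,s'\in\Omega'$ are joined to $\min\{s,s'\}$ by segments in $\Omega'$. By Lemma 2.4 (c),

$$\Theta(\Re^n)\subseteq\Omega(F,G)\subseteq\Omega'.$$

It remains to show that $\Theta(\Re^n)$ is closed relative to $\Omega'$.

Let $\Theta(x^k)\to s\in\Omega'$. After passing to a subsequence, there is a set $J$ such that $C:=C^J$ and $D:=C^{I\setminus J}$ satisfy

$$\Theta(x^k)\le C(x^k)\le D(x^k)\quad\text{for all }k.$$

We may also assume that each sequence $\{D_i(x^k)\}$ is either bounded or tends to $+\infty$. Since $\Omega_J$ is open, there are $\varepsilon>0$ and $y$ with $C(y)\ge s+\varepsilon\mathbf 1$. Consider the products

$$[C_i(x^k)-C_i(y)]\,[D_i(x^k)-D_i(y)].$$

If $\{D_i(x^k)\}$ is bounded, so is $\{C_i(x^k)\}$, and so is the product. If $D_i(x^k)\to\infty$, then $\theta(s_i+\varepsilon,D_i(x^k))\to s_i+\varepsilon$, whereas $\theta(C_i(x^k),D_i(x^k))\to s_i$. By monotonicity, $C_i(x^k)<s_i+\varepsilon\le C_i(y)$ for large $k$, and the product is eventually negative.

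All the products are therefore bounded above, and (2) shows that $\{x^k\}$ is bounded. Any accumulation point $x$ satisfies $\Theta(x)=s$. □

**3.2 COROLLARY.** *Let $F$ and $G$ be continuous and satisfy (2).*

*(a) GCP$(F,G)$ is solvable if and only if it is feasible, and this holds if and only if each of the systems $C^J(x)\ge0$, $J\subseteq I$, is consistent.*

*(b) If $\Psi_1$ and $\Psi_2$ correspond to two of the three choices of $\theta$, then $\Psi_1=\Psi_2\circ h$ for a homeomorphism $h$ of $\Re^n$.*

*(c) If GCP$(F,G)$ is solvable and $c\ge0$, then $\{x\mid\Psi(x)\le c\}$ is compact if and only if $\Omega(F,G)$ contains the ball $\{s\mid\|s\|\le\sqrt{2c}\}$.*

PROOF. Each statement in (a) says that $0\in\Omega(F,G)$. For (b), take $h=\Theta_2^{-1}\circ\Theta_1$, where $\Theta_1$ and $\Theta_2$ are the two mappings from (1). In (c), the level set is homeomorphic to the intersection of the ball with $\Omega(F,G)$. This is a nonempty relatively open subset of the ball, so it is compact exactly when it is the whole ball. □

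Homeomorphism theorems for the case $G(x)\equiv x$ go back to Megiddo and Kojima [8] and to Kojima, Mizuno and Noma [5], and the open-and-closed argument is standard in that setting. The new feature here is that the range may be a proper subset of $\Re^n$, the same for all three functions $\theta$. Part (a) is a nonlinear counterpart of the complementary infeasibility certificates of Fukuda and Terlaky [3]. Part (b) complements the results of [6, 13], which compare the three merit functions up to constant factors.

Globally Lipschitz data are now easy to describe. By (6), $\Theta$ is then bi-Lipschitz, so its range is closed and equals $\Re^n$. Conversely, every bi-Lipschitz mapping $\Phi$ of $\Re^n$ arises from such data: take $F=G$ and define $F_i$ by $\theta(F_i,F_i)=\Phi_i$. The general case needs different constructions.

## 4 Prescribed Lower Sets

**4.1 THEOREM.** *For every nonempty open lower set $\Omega\subseteq\Re^n$, there are locally Lipschitz mappings $F,G$ that satisfy (2) and have $\Omega(F,G)=\Omega$.*

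PROOF. For $\Omega=\Re^n$, take $F(x)=G(x)=x$. Otherwise let $g$ be as in Lemma 2.3. Write $x=\xi+\sigma\mathbf 1$ with $\xi\perp\mathbf 1$, and define

$$G(x):=\xi-(g(\xi)+e^{-\sigma})\mathbf 1,\qquad F_i(x):=\beta(G_i(x),\sigma),$$

where

$$\beta(t,\sigma):=t+e^{t+3\sigma}-e^{-t-\sigma}.$$

Both mappings are locally Lipschitz. By (4), $g(G(x))=-e^{-\sigma}$, so $G(x)\in\Omega$ and $\Omega(F,G)\subseteq\Omega$. Given $s\in\Omega$, let $\xi$ be its orthogonal projection onto $\mathbf 1^\perp$ and let $\sigma\to\infty$. Then $G(x)\to s-g(s)\mathbf 1>s$ and $F_i(x)\to\infty$ for all $i$. Hence $s\in\Omega(F,G)$.

To prove (2), take $x=\xi+\sigma\mathbf 1$ and $x'=\xi'+\sigma'\mathbf 1$ with $\tau:=\sigma-\sigma'\ge0$. Put $u=G(x)$, $u'=G(x')$ and $h=\|u-u'\|_\infty$, and let $P$ be the left-hand side of (2) for these points. By (4), some index $i$ satisfies

$$u_i-u_i'\ge e^{-\sigma'}-e^{-\sigma}\ge0.$$

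The function $\beta$ increases in $t$, and $\partial\beta/\partial\sigma=3e^{t+3\sigma}+e^{-t-\sigma}\ge2e^\sigma$. Consequently,

$$P\ge2(e^\sigma-e^{\sigma'})(e^{-\sigma'}-e^{-\sigma})\ge2\tau^2.$$

If $h<3\tau$, this gives $h^2\le\frac92P$. If $h\ge3\tau$, choose $j$ with $|u_j-u_j'|=h$. The increments of $u_j+3\sigma$ and $u_j+\sigma$ are then zero or have the sign of $u_j-u_j'$, so $P\ge h^2$. In both cases $h^2\le\frac92P$. Since $\xi-\xi'$ is the orthogonal projection of $u-u'$ onto $\mathbf 1^\perp$,

$$\|x-x'\|^2=\|\xi-\xi'\|^2+n\tau^2\le nh^2+n\tau^2\le5nP.$$

Thus (2) holds with $\rho=1/(5n)$. □

Theorems 3.1 and 4.1 answer our question for continuous data up to a change of variables.

**4.2 COROLLARY.** *Up to a homeomorphism of their domains, the merit functions of continuous pairs satisfying (2) are precisely the restrictions of $\frac12\|s\|^2$ to the nonempty open lower subsets of $\Re^n$.* □

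If the maximum in (2) is replaced by a sum, only convex sets occur. Indeed, $F+G$ then increases distances by a factor of at least $2\sqrt\rho$ and is therefore onto. By Minty's theorems [11, Theorems 12.12 and 12.41], each relation $\{(C^J(x),C^{I\setminus J}(x))\mid x\in\Re^n\}$ is maximal monotone and its open domain is convex. So $\Omega(F,G)$ is convex by (5).

## 5 Prescribed Merit Functions

We now remove the change of variables. Call $f$ a *barrier* of an open lower set $\Omega$ if $f:\Omega\to[0,\infty)$ is nondecreasing, is of class $C^\infty$, and tends to $\infty$ at every boundary point of $\Omega$.

**5.1 LEMMA.** *Every nonempty open lower set $\Omega$ has a barrier. For any barrier $f$, the mapping $s\mapsto s+f(s)\mathbf 1$ is a $C^\infty$ diffeomorphism of $\Omega$ onto $\Re^n$.*

PROOF. For $\Omega=\Re^n$, take $f=0$. Otherwise, mollify the function $g$ of Lemma 2.3 to obtain nondecreasing $C^\infty$ functions $g_k$ with $|g_k-g|\le1/k$. Let $\chi$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,-3]$ and $1$ on $[-2,\infty)$. Put

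$$f:=\sum_{k\ge1}\chi(kg_k).$$

The $k$th term vanishes where $g\le-4/k$ and equals $1$ where $g\ge-1/k$. So the sum is locally finite on $\Omega$ and defines a barrier.

For any barrier, the mapping in the lemma has Jacobian determinant $1+\mathbf 1^T\nabla f\ge1$. A line $\{\xi+t\mathbf 1\}$ meets $\Omega$ in an interval $-\infty<t<t_0$ with $t_0\le\infty$. On this interval, $t+f(\xi+t\mathbf 1)$ increases strictly from $-\infty$ to $\infty$. Hence the mapping is bijective, and so is a diffeomorphism. □

The next lemma is the main step. It shows that a radial mapping $z\mapsto w(z)z$ can satisfy the uniform P-inequality with respect to any locally Lipschitz parametrization.

**5.2 LEMMA.** *Let $U$ be a nonempty open lower set with a barrier $f$ such that*

$$z\in U,\quad\hat z\le\max\{z,\mathbf 1\}\quad\Longrightarrow\quad\hat z\in U,\quad f(\hat z)\le f(z).\tag{7}$$

*Let $X:U\to\Re^n$ be locally Lipschitz. Then there is a $C^\infty$ function $w:U\to[1,\infty)$ such that, for any $z,z'\in U$, some index $i$ satisfies both*

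$$(z_i-z_i')\,(w(z)z_i-w(z')z_i')\ge\tfrac18\|X(z)-X(z')\|^2\tag{8}$$

*and*

$$|z_i-z_i'|\ge|1/w(z)-1/w(z')|.\tag{9}$$

PROOF. Choose an even $C^\infty$ function $\eta$ that vanishes on $[-1,1]$, is nondecreasing on $[0,\infty)$, and satisfies $\eta(t)\ge|t|-2$. Put

$$\lambda(z):=2+f(z)+\sum_{i\in I}\eta(z_i).$$

Then $\lambda(z)\ge\|z\|_\infty$, and the sets $K_t:=\{z\in U\mid\lambda(z)\le t\}$ are compact. A locally Lipschitz mapping is Lipschitz on compact sets. We can therefore choose a nondecreasing $C^\infty$ function $L$ on $[0,\infty)$ with $L(t)\ge\max\{1,t\}$ and

$$\|X(z)-X(z')\|\le L(t)\|z-z'\|_\infty,\qquad\|\nabla\lambda(z)\|_1\le L(t)\qquad(z,z'\in K_t).$$

Define

$$\mu(z):=\int_{\lambda(z)}^\infty\frac{e^{-t}}{L(t)^4}\,dt,\qquad w(z):=\mu(z)^{-2}.$$

These functions are of class $C^\infty$. Since $\lambda\ge2$,

$$0<\mu(z)\le\tfrac12L(\lambda(z))^{-4},\qquad\|\nabla\mu(z)\|_1\le1.\tag{10}$$

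Take $z,z'\in U$. By symmetry, assume $\lambda(z)\ge\lambda(z')$. Write $\mu,w$ and $\mu',w'$ for the values at $z$ and $z'$, and put

$$\ell:=L(\lambda(z)),\qquad h:=\|z-z'\|_\infty,\qquad d:=\mu'-\mu\ge0.$$

Then

$$\|X(z)-X(z')\|\le\ell h,\qquad\|z'\|_\infty\le\ell,\qquad|1/w-1/w'|=(\mu+\mu')d\le d.\tag{11}$$

We claim that, if $d>0$, there is an index $i$ with

$$|z_i|>1\quad\text{and}\quad\operatorname{sign}(z_i)(z_i-z_i')\ge d.\tag{12}$$

For each $j$, let $z_j''$ be the projection of $z_j$ onto the interval $[\min\{z_j',-1\},\max\{z_j',1\}]$. By (7) and the properties of $\eta$, we have $z''\in U$ and $\lambda(z'')\le\lambda(z')$. Every point of the segment from $z$ to $z''$ lies below $\max\{z,\mathbf 1\}$, so this segment is contained in $U$. Hence (10) gives

$$d\le\mu(z'')-\mu(z)\le\|z''-z\|_\infty.$$

For an index $i$ attaining this norm, $z_i$ has distance at least $d$ from an interval containing $-1$, $1$ and $z_i'$. This proves (12). In particular, $h\ge d$ always holds.

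*Case 1: $\ell(w-w')\le wh/2$.* Choose $i$ with $|z_i-z_i'|=h$. Then (9) follows from (11) and $h\ge d$. The left-hand side of (8) equals

$$wh^2+(w-w')z_i'(z_i-z_i')\ge\tfrac12wh^2\ge\tfrac12\ell^2h^2,$$

and (8) follows from (11).

*Case 2: $\ell(w-w')>wh/2$.* Then $d>0$. Choose $i$ as in (12), which gives (9). We have

$$\operatorname{sign}(z_i)(wz_i-w'z_i')=(w-w')|z_i|+w'\operatorname{sign}(z_i)(z_i-z_i')\ge w-w'.$$

By the mean value theorem, $w-w'\le2\mu^{-3}d$. The left-hand side of (8) is therefore at least

$$d(w-w')\ge\frac{\mu^3(w-w')^2}{2}\ge\frac{\mu^3w^2h^2}{8\ell^2}=\frac{h^2}{8\mu\ell^2}\ge\frac{\ell^2h^2}{8},$$

where the last step uses (10). Again (8) follows from (11). □

**5.3 THEOREM.** *Let $\Phi$ be a homeomorphism of $\Re^n$ onto an open lower set $\Omega$ with $\Phi^{-1}$ locally Lipschitz, and let $R>0$. Then there are $C^\infty$ mappings $A,B:\Omega\to\Re^n$ such that $F:=A\circ\Phi$ and $G:=B\circ\Phi$ satisfy (2), and*

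$$\Theta(x)=\Phi(x)\quad\text{whenever}\quad\|\Phi(x)\|_\infty\le R\ \text{ or }\ \|\Theta(x)\|_\infty\le R.\tag{13}$$

PROOF. We may increase $R$, so assume that $-R\mathbf 1\in\Omega$. Put $p:=R+2$.

We first replace $\Omega$ by a set satisfying (7). Let $f$ be a barrier of $\Omega$. Choose a nondecreasing $C^\infty$ function $\pi$ that is constant on $(-\infty,1]$ and equals $t-p$ for $t\ge2$. Applying $\pi$ componentwise, put

$$U:=\{z\mid\pi(z)\in\Omega\}.$$

This is an open lower set containing $2\cdot\mathbf 1$. Since $\pi$ maps boundary points of $U$ to boundary points of $\Omega$, the function $f\circ\pi$ is a barrier of $U$. It satisfies (7), because $\hat z\le\max\{z,\mathbf 1\}$ implies $\pi(\hat z)\le\pi(z)$.

By Lemma 5.1, the equation

$$z+f(\pi(z))\mathbf 1=s+(f(s)+p)\mathbf 1$$

defines a $C^\infty$ diffeomorphism $z=S(s)$ of $\Omega$ onto $U$. On $\{s\in\Omega\mid s\ge-R\mathbf 1\}$ it is the translation by $p\mathbf 1$, and it maps this set onto $\{z\in U\mid z\ge2\cdot\mathbf 1\}$. Consequently,

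$$S(s)-p\mathbf 1=s\quad\text{whenever}\quad\|s\|_\infty\le R\ \text{ or }\ \|S(s)-p\mathbf 1\|_\infty\le R.\tag{14}$$

Let $w$ be given by Lemma 5.2 for $X:=\Phi^{-1}\circ S^{-1}$. With $\kappa$ from Lemma 2.4 (d), choose a $C^\infty$ function $q$ of compact support such that

$$q(t)=\kappa(t-p)^2/t\quad\text{for }2\le t\le2R+2.$$

Fix $N\ge\max\{1,\ (\alpha+1)R,\ 2(\sup|q|+\sup|q'|)\}$. With $z:=S(\Phi(x))$, define

$$F_i(x):=z_i-p+Nw(z)z_i,\qquad G_i(x):=z_i-p+\frac{q(z_i)}{Nw(z)}.\tag{15}$$

These are $C^\infty$ functions of $\Phi(x)$.

To verify (2), take $x,x'$ with corresponding points $z,z'$, so that $X(z)=x$ and $X(z')=x'$. Let $i$ satisfy (8) and (9). Since $w\ge1$, (9) and the choice of $N$ give

$$\left|\frac{q(z_i)}{Nw(z)}-\frac{q(z_i')}{Nw(z')}\right|\le\tfrac12|z_i-z_i'|.$$

Thus $G_i(x)-G_i(x')=\nu(z_i-z_i')$ for some $\nu\ge\frac12$. By (8),

$$\begin{aligned}[F_i(x)-F_i(x')]\,[G_i(x)-G_i(x')]&=\nu(z_i-z_i')^2+\nu N(z_i-z_i')(w(z)z_i-w(z')z_i')\\&\ge\tfrac1{16}\|x-x'\|^2.\end{aligned}$$

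Finally, for a fixed number $\bar w\ge1$, consider the function

$$t\longmapsto\theta\Big(t-p+\frac{q(t)}{N\bar w},\ t-p+N\bar wt\Big).$$

Both arguments increase strictly with $t$, so the function does too. On $[p-R,p+R]=[2,2R+2]$ it equals $t-p$, by Lemma 2.4 (d) with $v=N\bar wt$. Taking $\bar w=w(z)$, we see that $|\Theta_i(x)|\le R$ if and only if $|z_i-p|\le R$, and that $\Theta_i(x)=z_i-p$ in this case. Together with (14), this proves (13). □

We can now state the characterization.

**5.4 THEOREM.** *Let $\theta\in\{\theta_F,\theta_N,\theta_M\}$, $\psi:\Re^n\to\Re$ and $c>0$. The following statements are equivalent:*

*(a) There are locally Lipschitz mappings $F,G$ satisfying (2) whose merit function has $\min\{\Psi,c\}=\min\{\psi,c\}$.*

*(b) There is a locally bi-Lipschitz homeomorphism $\Phi$ of $\Re^n$ onto an open lower set with $\min\{\frac12\|\Phi\|^2,c\}=\min\{\psi,c\}$.*

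*If $\Phi$ in (b) is of class $C^k$, $1\le k\le\infty$, then $F$ and $G$ can be chosen of class $C^k$.*

PROOF. If (a) holds, take $\Phi=\Theta$ and use Theorem 3.1. If (b) holds, apply Theorem 5.3 with $R=\sqrt{2c}$. By (13), both $\Psi$ and $\frac12\|\Phi\|^2$ exceed $c$ wherever $\Theta\ne\Phi$. □

The truncation at level $c$ cannot be omitted. For $n=1$, continuous functions satisfying (2) are strictly monotone in the same direction, say increasing. For $x<0$, (2) and Lemma 2.4 (c) then give

$$\Theta(x)\le\max\{F(0),G(0)\}-\sqrt\rho\,|x|.$$

So $\Psi$ grows at least quadratically on a half-line and cannot equal $\frac12\Phi^2$ everywhere for $\Phi=\operatorname{arsinh}$. The iterates of a descent method, however, remain in one level set, so Theorem 5.4 describes all the functions such a method can encounter there.

The use of first-order methods for minimizing $\Psi$ is suggested in [4, Section 8]. The following example shows that smoothness, solvability and (2) do not suffice for the gradient method.

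**5.5 EXAMPLE.** Let $n=2$, $\theta=\theta_F$, $E:=e^{-x_1-x_2}$ and

$$\Phi(x):=(1-E,\ 1+x_2E).$$

This is a $C^\infty$ diffeomorphism onto the lower set $\{s\mid s_1<1\}$, and it vanishes at $x^*=(1,-1)$. Theorem 5.3 with $R=2$ gives $C^\infty$ mappings $F,G$ satisfying (2), and $x^*$ is the unique solution of GCP$(F,G)$.

Differentiating (2) gives $\max_i[F'(x)d]_i[G'(x)d]_i\ge\rho\|d\|^2$ for all $x$ and $d$. Hence $G'(x)$ is nonsingular and $F'(x)G'(x)^{-1}$ is a P-matrix. By [4, Theorem 3.3], a stationary point of $\Psi$ with these two properties is a solution. So $x^*$ is the only stationary point.

On the quadrant $Q:=\{x\mid x_1\ge0,\ x_2\ge2\}$ we have $\|\Phi\|_\infty<2$, so $\Psi=\frac12\|\Phi\|^2$ near $Q$. On $Q$, therefore,

$$\begin{aligned}\Psi&=1+(x_2-1)E+\tfrac12(1+x_2^2)E^2>1,\\ \partial\Psi/\partial x_1&=-(x_2-1)E-(1+x_2^2)E^2<0,\\ \partial\Psi/\partial x_2&=-(x_2-2)E-(1-x_2+x_2^2)E^2<0.\end{aligned}$$

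If $x^0\in Q$ and $x^{k+1}=x^k-t_k\nabla\Psi(x^k)$ with arbitrary $t_k\ge0$, then all iterates remain in $Q$ and satisfy $\Psi(x^k)>1$. □

## 6 Growth Conditions

We next determine how fast the data must grow for a lower set other than $\Re^n$ to occur. Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing, and consider the condition

$$\int_1^\infty\frac{t}{\omega(t)}\,dt=\infty.\tag{16}$$

It allows growth of order $t^2\log t$, but not $t^{2+\varepsilon}$. The proof below uses path lifting, as in Hadamard's global inverse function theorem, with a bound on function values in place of a bound on derivatives.

**6.1 THEOREM.** *Let $F$ and $G$ be continuous and satisfy (2). Suppose that $\|G(x)\|_\infty\le\omega(\|x\|)$ for all $x$, where $\omega$ satisfies (16). Then*

$$\Omega(F,G)=\{s\mid G(x)\ge s\text{ for some }x\}.\tag{17}$$

*In particular, GCP$(F,G)$ is solvable if and only if $G(x)\ge0$ for some $x$. If, in addition, $G$ is onto or $F$ satisfies a bound of the same kind, then $\Omega(F,G)=\Re^n$, the problem has a unique solution, and all level sets of $\Psi$ are compact.*

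PROOF. Fix $y\in\Re^n$, $J\subseteq I$, and a vector $d$ with $d_i=0$ for $i\notin J$. We claim that $C^J(y)+d$ belongs to the open set $V:=C^J(\Re^n)$.

Otherwise, let $\tau^*\in(0,1]$ be the first value with $C^J(y)+\tau^*d\notin V$. The path

$$x(\tau):=(C^J)^{-1}(C^J(y)+\tau d),\qquad0\le\tau<\tau^*,$$

is continuous and has no accumulation point as $\tau\to\tau^*$. Thus $\|x(\tau)\|\to\infty$. For large $k$, let $\tau_k$ be the first value with $\|x(\tau_k)\|=2^k$. The components $G_i$ with $i\notin J$ are constant along the path, so (2) yields

$$\rho\,4^k\le\rho\|x(\tau_{k+1})-x(\tau_k)\|^2\le2(\tau_{k+1}-\tau_k)\|d\|_\infty\,\omega(2^{k+1}).$$

Hence $\sum_k4^k/\omega(2^{k+1})<\infty$. The integral of $t/\omega(t)$ over $[2^{k+1},2^{k+2}]$ is at most $6\cdot4^k/\omega(2^{k+1})$, which contradicts (16). The claim follows.

If $G(y)\ge s$, choose $d_i=s_i-F_i(y)$ for $i\in J$. The claim gives $s\in\Omega_J$ for every $J$, and (5) gives $s\in\Omega(F,G)$. The reverse inclusion in (17) is trivial.

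For $J=I$, the claim says that $F$ is onto. If $F$ also satisfies a bound with (16), then by symmetry $G$ is onto. The remaining assertions follow from (17) and Theorem 3.1. □

A Lipschitz mapping satisfies the bound with $\omega(t)=C(1+t)$. Theorem 6.1 therefore contains Theorem 5.3, Corollary 6.2 and Theorem 6.4 of [4], and it shows that the homeomorphism assumption in the first of these can be replaced by the consistency of $G(x)\ge0$. Condition (16) cannot be weakened.

**6.2 THEOREM.** *Suppose that (16) fails. Then, for every $n$, there are $C^1$ mappings $F,G$ satisfying (2) such that $G$ is a diffeomorphism of $\Re^n$,*

$$\max\{\|F(x)\|_\infty,\|G(x)\|_\infty\}\le\omega(\|x\|)\quad\text{for all }x,$$

*and GCP$(F,G)$ is infeasible.*

PROOF. The function

$$k(t):=2\int_{|t|/2}^\infty\frac{d\tau}{\omega(\tau)}$$

is finite, continuous, positive and nonincreasing in $|t|$. It satisfies $k(t)\ge|t|/\omega(|t|)$, and

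$$\int_0^\infty k(t)\,dt=4\int_0^\infty\frac{\tau\,d\tau}{\omega(\tau)}<\infty.$$

For $\varepsilon>0$, define

$$F_i(x):=-\varepsilon\int_{x_i}^\infty k(t)\,dt,\qquad G_i(x):=\int_0^{x_i}\frac{dt}{k(t)}.$$

By the Cauchy–Schwarz inequality, (2) holds with $\rho=\varepsilon/n$. Since $1/k\ge1/k(0)$, the mapping $G$ is a diffeomorphism of $\Re^n$. Moreover,

$$|G_i(x)|\le|x_i|/k(x_i)\le\omega(\|x\|).$$

The mapping $F$ is bounded, so $\|F(x)\|_\infty\le\omega(0)$ for small $\varepsilon$. All its components are negative everywhere, so the problem is infeasible. □

## 7 Final Remarks

We have described the merit functions of pairs satisfying (2): up to homeomorphism for continuous data, and exactly below any given level for locally Lipschitz data. Two refinements remain open. An exact description on all of $\Re^n$ must include a growth condition in the negative directions, as the remark after Theorem 5.4 shows. An exact description for merely continuous data would require the precise regularity of $\Theta^{-1}$, which by (6) is at least locally Hölder continuous with exponent $\frac12$.

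## References

[1] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

[2] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[3] K. Fukuda and T. Terlaky: *Linear complementarity and oriented matroids.* Journal of the Operations Research Society of Japan 35, 1992, pp. 45–61.

[4] C. Kanzow and M. Fukushima: *Equivalence of the generalized complementarity problem to differentiable unconstrained minimization.* Journal of Optimization Theory and Applications 90, 1996, pp. 581–603. Statement numbers refer to the preprint of January 10, 1995.

[5] M. Kojima, S. Mizuno and T. Noma: *A new continuation method for complementarity problems with uniform P-functions.* Mathematical Programming 43, 1989, pp. 107–113.

[6] Z.-Q. Luo, O. L. Mangasarian, J. Ren and M. V. Solodov: *New error bounds for the linear complementarity problem.* Mathematics of Operations Research 19, 1994, pp. 880–892.

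[7] O. L. Mangasarian and M. V. Solodov: *Nonlinear complementarity as unconstrained and constrained minimization.* Mathematical Programming 62, 1993, pp. 277–297.

[8] N. Megiddo and M. Kojima: *On the existence and uniqueness of solutions in nonlinear complementarity theory.* Mathematical Programming 12, 1977, pp. 110–130.

[9] J.-S. Pang and J.-C. Yao: *On a generalization of a normal map and equation.* SIAM Journal on Control and Optimization 33, 1995, pp. 168–184.

[10] T.-S. Pham and C. H. Nguyen: *Complementary problems with polynomial data.* arXiv:1908.00332, 2019.

[11] R. T. Rockafellar and R. J.-B. Wets: *Variational Analysis.* Springer, Berlin, 1998.

[12] A. M. Rubinov and I. Singer: *Topical and sub-topical functions, downward sets and abstract convexity.* Optimization 50, 2001, pp. 307–351.

[13] P. Tseng: *Growth behavior of a class of merit functions for the nonlinear complementarity problem.* Journal of Optimization Theory and Applications 89, 1996, pp. 17–37.

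[14] Y. Zhao and D. Sun: *Alternative theorems for nonlinear projection equations and applications to generalized complementarity problems.* Nonlinear Analysis 46, 2001, pp. 853–868.
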